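# A SHORT PROOF OF BURMAN'S THEOREM ON SPLINE ESTIMATES OF THE OPTIMAL TRANSFORMATIONS OF VARIABLES

Claude

*Autonomous unpublished manuscript*

Burman showed that spline estimates of the Breiman–Friedman optimal transformations are unique with probability tending to one and converge at the univariate nonparametric rate. We give a short proof of the whole theorem, for every positive smoothness and every multiplicity of the leading eigenvalue. The rates come from the coercivity of one quadratic form. Uniqueness comes from moving one observation and applying Rolle's theorem.

*Key words and phrases.* ACE, maximal correlation, optimal transformations, rate of convergence, splines, uniqueness.

## 1. Introduction

Box and Cox (1964) proposed choosing a power transformation of a regression response from the data. Breiman and Friedman (1985) allowed an arbitrary transformation of every variable. Given $(Y,X_1,\dots,X_d)$, they minimized

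$$E\{h(Y)-\phi_1(X_1)-\cdots-\phi_d(X_d)\}^2$$

over centered transformations with $Eh^2(Y)=1$, and called the minimizers optimal. Burman (1991) minimized the sample criterion over splines. For transformations of smoothness $p$ he obtained the rate $n^{-p/(2p+1)}$, which is the best possible in univariate regression [Stone (1982)].

Burman's proof inserts a population spline eigenproblem between the true problem and the sample problem, and makes each of the two comparisons by a contour integral of resolvents. It also uses a specially centered B-spline basis, a second-order expansion of an inverse matrix square root, and moment bounds whose details are in Burman (1990). For uniqueness it cites Okamoto (1973). That result concerns absolutely continuous random vectors, while a vector of B-spline values lies on a curve, so a further argument is needed.

The proof given here compares the estimate directly with the optimal transformations and needs none of those devices. The optimal transformations span the null space of a nonnegative quadratic form. The sample version of the form is small on that space and coercive away from it, and the rates follow from one use of the normal equations. We also give a complete proof of uniqueness. The outside facts used are the Fredholm alternative, the Golden–Thompson inequality, Lebesgue's density theorem and the B-spline partition of unity.

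We know of no other proof of the full theorem, but there is related work. El Faouzi and Sarda (1999) study spline estimates of additive principal components. Huang and Zhu (2016) use Burman's matrices to bound the error in the leading eigenvalue when $d=1$ and there are $o(n^{1/7})$ knots. Closest in method are the analyses of sieve eigenfunction estimates by Gobet, Hoffmann and Reiß (2004), Chorowski and Trabs (2016) and Christensen (2017), which concern a simple eigenvalue. From them we take the idea that the sampling error needs a sharp bound only on the target eigenfunctions, a crude bound being enough elsewhere.

Other ingredients are also borrowed. Coercivity arguments are standard for the Rayleigh–Ritz method [Strang and Fix (1973)]. The comparison of sample and population norms is standard for series estimates [Huang (1998), Chen and Christensen (2015)], and we prove it by the method of Ahlswede and Winter (2002). Breaking ties by moving the data is the idea behind Cox (2020), whose nondegeneracy hypothesis would itself need proof here.

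Section 2 treats the population problem and Section 3 states the theorem. Section 4 reduces it to two results, which are proved in Sections 5 and 6.

## 2. Some preliminary results

Let $Z=(Y,X_1,\dots,X_d)$ take values in $[0,1]^{d+1}$. Write $\langle f,g\rangle=Ef(Z)g(Z)$ and $\|f\|^2=\langle f,f\rangle$. Let $H$ be the space of sums

$$f=f_0(y)+f_1(x_1)+\cdots+f_d(x_d)$$

whose components have mean zero and finite variance. We identify the transformations $(h,\phi_1,\dots,\phi_d)$ with $f=h-\sum\phi_j$. They are *optimal* if they attain

$$\mu=e^{*2}=\inf\{\|f\|^2: f\in H,\ \|f_0\|=1\}.$$

As in Burman (1991), we assume throughout that $\mu<1$ (in his notation, $\lambda_1>0$) and that the following hold.

**ASSUMPTION 1.** If $f\in H$ vanishes almost surely, so does each of its components.

**ASSUMPTION 2.** For any two distinct coordinates of $Z$, conditional expectation is a compact operator from the centered square-integrable functions of one to those of the other.

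The letters $c$ and $C$ denote positive constants which may change from line to line. They do not depend on the sample, its size or the number of knots. Put

$$Q(f,g)=\langle f,g\rangle-\mu\langle f_0,g_0\rangle,\qquad K=\{v\in H:Q(v,v)=0\}.$$

The form $Q$ is nonnegative, and the optimal transformations are the $v\in K$ with $\|v_0\|=1$. The following lemma is essentially due to Breiman and Friedman (1985, Section 5).

**LEMMA 2.1.** (a) *For $f\in H$ and each $j$, $\|f_j\|\le C\|f\|$.*

(b) *$K$ is a nonzero finite-dimensional space, and $Q(v,f)=0$ for $v\in K$, $f\in H$. If $\Pi$ is the orthogonal projection on $K$, then*

$$Q(f,f)\ge c\|f-\Pi f\|^2,\qquad f\in H.$$

**PROOF.** The norm $|f|=(\sum\|f_j\|^2)^{1/2}$ makes $H$ a Hilbert space. For $a\in\{0,\mu\}$, let $U_a$ be the nonnegative operator on this space representing the form $\langle f,g\rangle-a\langle f_0,g_0\rangle$. Its diagonal blocks are $(1-a)I,I,\dots,I$, and its other blocks are the operators of Assumption 2. So $U_a$ is an invertible operator plus a compact one. By the Fredholm alternative, its kernel is finite-dimensional and it has a bounded inverse on the orthogonal complement of the kernel. Hence

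$$\|f\|^2-a\|f_0\|^2\ge c\inf\{|f-v|^2:v\in\ker U_a\}.$$

For $a=0$ the kernel is zero by Assumption 1, which gives (a). For $a=\mu$ the kernel is $K$, and the bound in (b) follows from $\|f-v\|\le(d+1)^{1/2}|f-v|$. If $K$ were zero, we would have $\|f\|^2\ge(\mu+c)\|f_0\|^2$ on $H$, contrary to the definition of $\mu$. □

## 3. The spline estimates and their rates of convergence

The remaining hypotheses concern smoothness and densities.

**ASSUMPTION 3.** There are an integer $p'\ge0$ and a number $0<\nu\le1$ such that every component of every optimal transformation has a $p'$th derivative which is Hölder continuous of order $\nu$. We put $p=p'+\nu$.

**ASSUMPTION 4.** $Z$ has a density, and its one-dimensional marginal densities are bounded away from zero on $[0,1]$.

Fix an integer $q\ge p$, so that $q\ge1$. Let $S_{qk}$ consist of the functions in $C^{q-1}[0,1]$ which are polynomials of degree at most $q$ between consecutive knots $0,1/k,\dots,1$. Let $Z_t=(Y_t,X_{1t},\dots,X_{dt})$, $t=1,\dots,n$, be independent copies of $Z$, with $n\ge2$, and let $E_n$ denote the sample average. The estimates $(\hat h,\hat\phi_1,\dots,\hat\phi_d)$ solve

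$$e_{kn}^{*2}=\min\Big\{E_n\big(h-\textstyle\sum\phi_j\big)^2:\ h,\phi_j\in S_{qk},\ E_nh=E_n\phi_j=0,\ E_nh^2=1\Big\}.\tag{3.1}$$

The negative of a solution is a solution, so uniqueness always means uniqueness up to a common sign.

**THEOREM 3.1** [Burman (1991)]. *Let Assumptions 1–4 hold.*

(a) *Problem (3.1) has a solution almost surely. If $k\le n^{1-\delta}$ for some $\delta>0$, the solution is unique with probability tending to one.*

(b) *Let $k\asymp n^{1/(2p+1)}$ and $r=p/(2p+1)$. Then*

$$\inf\Big\{\|\hat h-h^*\|+\sum_{j=1}^d\|\hat\phi_j-\phi_j^*\|:\ (h^*,\phi_1^*,\dots,\phi_d^*)\text{ optimal}\Big\}=O_P(n^{-r}).$$

(c) *For the same $k$, $e_{kn}^{*2}=e^{*2}+O_P(n^{-r})$.*

**REMARKS.** (a) The statement is slightly stronger than the original. Burman also assumes that the joint density is bounded, and he takes the infimum separately for each variable.

(b) The proof of part (a) needs only $k\log n=o(n)$. It uses neither Assumption 3 nor $k\to\infty$.

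## 4. Some intermediate results

Let $V$ be the space of those $f\in H$ whose components lie in $S_{qk}$, and let $J$ be the orthogonal projection on $V$. Put

$$\beta_k=\max\{\|v-Jv\|:v\in K,\ \|v\|=1\}.$$

**THEOREM 4.1.** *If $k\log n=o(n)$ and $\beta_k\to0$, then $|e_{kn}^{*2}-e^{*2}|$ and the infimum in Theorem 3.1(b) are both $O_P(\beta_k+(k/n)^{1/2})$.*

**THEOREM 4.2.** *Problem (3.1) has a solution unless all the $Y_t$ are equal. If $k\log n=o(n)$, the solution is unique with probability tending to one.*

To bound $\beta_k$ we use a classical estimate, whose proof we recall from de Boor (1978, Chapter XII).

**LEMMA 4.3.** *If $g$ has the smoothness in Assumption 3, its uniform distance from $S_{qk}$ is $O(k^{-p})$.*

**PROOF.** The B-splines $B_i\in S_{qk}$ are nonnegative, sum to one and are supported on intervals of length at most $(q+1)/k$. With $x_i$ in the support of $B_i$,

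$$\Big\|g-\sum g(x_i)B_i\Big\|_\infty\le\sup\{|g(x)-g(x')|:|x-x'|\le(q+1)/k\}.$$

This settles the case $p'=0$. For $p'\ge1$, induction gives $s\in S_{qk}$ with $\|g'-s'\|_\infty=O(k^{1-p})$. Now apply the display to $g-s$. □

Approximating the components of a basis of $K$ and centering the approximations gives $\beta_k=O(k^{-p})$. When $k\asymp n^{1/(2p+1)}$, both $k^{-p}$ and $(k/n)^{1/2}$ are of order $n^{-r}$. So Theorems 4.1 and 4.2 imply Theorem 3.1.

## 5. Proof of Theorem 4.1

Let $G$ be the span of $V$ and the constants. For $0<\eta<1$, let $\Omega_\eta$ be the event that

$$|(E_n-E)(fg)|\le\eta\|f\|\,\|g\|\quad\text{for all }f,g\in G.$$

For a square-integrable function $s$, put

$$\rho(s)=\sup\{|(E_n-E)(sg)|:g\in G,\ \|g\|\le1\}.$$

**LEMMA 5.1.** (a) *For nonrandom $s$, $E\rho(s)^2\le Ck\|s\|^2/n$.*

(b) *If $k\log n=o(n)$, then $P(\Omega_\eta)\to1$ for each fixed $\eta$.*

**PROOF.** By scaling, a polynomial $g$ of degree at most $q$ on an interval of length $1/k$ satisfies $\sup g^2\le Ck\int g^2$ there. With Assumption 4 and Lemma 2.1(a), this gives $\|g\|_\infty^2\le L\|g\|^2$ for all $g\in G$, where $L=Ck$. Let $\xi=(\xi_1,\dots,\xi_D)'$ be an orthonormal basis of $G$. Then the Euclidean norm satisfies $|\xi(z)|^2\le L$ for all $z$, and $D=E|\xi|^2\le L$.

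(a) We have $\rho(s)=|(E_n-E)(s\xi)|$. Therefore $E\rho(s)^2\le E(s^2|\xi|^2)/n\le L\|s\|^2/n$.

(b) The independent matrices $A_t=\xi(Z_t)\xi(Z_t)'-I$ satisfy

$$EA_t=0,\qquad\|A_t\|\le L,\qquad EA_t^2=E(|\xi|^2\xi\xi')-I\preceq LI.$$

Let $\tau=\pm\eta/(2L)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $Ee^{\tau A_t}\preceq e^{\tau^2L}I$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for real symmetric $A,B$ [Bhatia (1997), Section IX.3]. Using it to remove one summand at a time, we get

$$E\operatorname{tr}\exp\Big(\tau\sum_tA_t\Big)\le De^{n\tau^2L}.$$

Outside $\Omega_\eta$ we have $\|\sum A_t\|>n\eta$, so for one of the two signs of $\tau$ the trace exceeds $e^{n\eta|\tau|}$. Markov's inequality gives $1-P(\Omega_\eta)\le2Le^{-n\eta^2/(4L)}\to0$. □

**PROOF OF THEOREM 4.1.** Let $v^1,\dots,v^m$ be an orthonormal basis of $K$, and put $u^i=Jv^i$. By Lemma 5.1(a),

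$$\varepsilon:=\beta_k+\rho(1)+\sum_{i=1}^m\{\rho(u^i)+\rho(u^i_0)\}=O_P\big(\beta_k+(k/n)^{1/2}\big).$$

Fix a sufficiently small $\eta>0$; the constants below do not depend on it. The event $\Omega_\eta\cap\{\varepsilon\le\eta\}$ has probability tending to one. We show that on this event both errors are at most $C\varepsilon$.

Write $\langle f,g\rangle_n=E_n(fg)-E_nf\,E_ng$ for the sample covariance, put $\Delta(f,g)=\langle f,g\rangle_n-\langle f,g\rangle$, and let

$$Q_n(f,g)=\langle f,g\rangle_n-\mu\langle f_0,g_0\rangle_n=Q(f,g)+\Delta(f,g)-\mu\Delta(f_0,g_0).$$

For $g\in V$ we have $|E_ng|\le\rho(1)\|g\|\le\varepsilon\|g\|$. Hence

$$|\Delta(f,g)|\le2\eta\|f\|\,\|g\|,\qquad f,g\in V.\tag{5.1}$$

If $v\in K$ and $u=Jv$, then $Q(u,g)=Q(u-v,g)$. Also $\|u-v\|$, $\rho(u)$ and $\rho(u_0)$ are each at most $\varepsilon\|v\|$. For such $u$ we therefore have the sharper bound

$$|Q_n(u,g)|+|\Delta(u_0,g_0)|\le C\varepsilon\|v\|\,\|g\|,\qquad g\in V.\tag{5.2}$$

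Take any solution of (3.1). Form $f\in V$ from $\hat h-\sum\hat\phi_j$ by subtracting from each component its population mean. Then $\langle f_0,f_0\rangle_n=1$ and $\langle f,f\rangle_n=e_{kn}^{*2}\le1$, so $\|f\|\le C$ by (5.1). Put $\theta=e_{kn}^{*2}-\mu$. Minimality and its first-order condition say that

$$Q_n(g,g)\ge\theta\langle g_0,g_0\rangle_n,\qquad Q_n(f,g)=\theta\langle f_0,g_0\rangle_n,\qquad g\in V.\tag{5.3}$$

Now let

$$v=\Pi f,\qquad u=Jv,\qquad w=f-u.$$

All three have bounded norm, and $\|\Pi w\|=\|\Pi(v-u)\|\le C\varepsilon$. Thus Lemma 2.1(b) gives $Q(w,w)\ge c\|w\|^2-C\varepsilon^2$. Since $\eta$ is small, (5.1) turns this into

$$Q_n(w,w)\ge c\|w\|^2-C\varepsilon^2.\tag{5.4}$$

*The minimum.* Fix an optimal $v^*$ and let $g=Jv^*$. Since $\eta$ is small, $\langle g_0,g_0\rangle_n\ge1/2$, while $Q_n(g,g)\le C\varepsilon$ by (5.2). So (5.3) gives $\theta\le C\varepsilon$. In the other direction, (5.2) and (5.4) give

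$$\theta=Q_n(f,f)=Q_n(w,w)+Q_n(u,f+w)\ge-C\varepsilon.$$

Hence $|\theta|\le C\varepsilon$.

*The minimizer.* Taking $g=w$ in the equation in (5.3), we get

$$Q_n(w,w)=\theta\langle f_0,w_0\rangle_n-Q_n(u,w)\le C\varepsilon\|w\|.$$

Comparison with (5.4) yields $\|w\|\le C\varepsilon$, and so $\|f-v\|\le C\varepsilon$.

*Scale and location.* By (5.1) and (5.2),

$$\big|1-\|f_0\|^2\big|=|\Delta(u_0,f_0)+\Delta(w_0,f_0)|\le C\varepsilon.$$

So $\|v_0\|$ is within $C\varepsilon$ of one. Then $f^*=v/\|v_0\|$ is optimal, and $\|f_j-f_j^*\|\le C\varepsilon$ for every $j$ by Lemma 2.1(a). Finally, the components of $\hat h-\sum\hat\phi_j$ are $f_j-E_nf_j$, and $|E_nf_j|\le C\varepsilon$. □

## 6. Proof of Theorem 4.2

We will show that, almost surely, a tie in (3.1) forces a perfect fit. We first need a lemma on splines. Its proof is a zero count of the kind familiar from the interpolation theorem of Schoenberg and Whitney (1953).

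**LEMMA 6.1.** *Let $s\in S_{qk}$ have strict local extrema at distinct points $x_1,\dots,x_N$ of $(0,1)$. If $\sum_iR_ig(x_i)=0$ for all $g\in S_{qk}$, then every $R_i$ is zero.*

**PROOF.** We use Rolle's theorem in the following form. If a continuous piecewise polynomial has at least $j$ sign changes in $(a,b)$, its derivative has at least $j-1$. If the function also vanishes at $a$ and $b$, and is not identically zero, its derivative has at least $j+1$.

Suppose some $R_i\ne0$, and put

$$F(x)=\sum_iR_i(x_i-x)_+^q,\qquad x\in\mathbb R.$$

Then $F$ is a nonzero piecewise polynomial of class $C^{q-1}$. It vanishes at every knot and outside $(0,1)$, because for those $x$ the function $(\,\cdot-x)_+^q$ lies in $S_{qk}$. Let $[a,b]$ be a connected component of the support of $F$, and let $l$ be the number of knots in $(a,b)$.

The knots cut $[a,b]$ into $l+1$ intervals. On each, $F$ vanishes at both ends but not identically, so $F'$ has at least $l+1$ sign changes in $(a,b)$. Since $F,\dots,F^{(q-1)}$ vanish at $a$ and $b$, it follows that $F^{(q)}$ has at least $l+q$. But $F^{(q)}$ is a step function which jumps only at the $x_i$. So at least $l+q$ of the $x_i$ lie in $(a,b)$.

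At each of these points $s'$ changes sign. Therefore $s^{(q)}$ has at least $(l+q)-(q-1)=l+1$ sign changes in $(a,b)$. This is impossible for a step function with at most $l$ jumps there. □

**PROOF OF THEOREM 4.2.** Since $E_nh=0$, dropping the constraints $E_n\phi_j=0$ from (3.1) changes neither the minimum nor the minimizing $h$. We drop them until the last step.

In $\mathbb R^n$, with the norm given by $E_n$, let $W_Y$ be the space of vectors $(h(Y_t))_t$ with $h\in S_{qk}$ and $E_nh=0$. Let $W_X$ be the space of vectors $(\sum_j\phi_j(X_{jt}))_t$ with $\phi_j\in S_{qk}$. The problem is to minimize the quadratic form $\operatorname{dist}(\cdot,W_X)^2$ on the unit sphere of $W_Y$. This sphere is compact, and it is nonempty unless all the $Y_t$ are equal. That proves existence. The residuals $R_t=h(Y_t)-\sum_j\phi_j(X_{jt})$ of any solution are orthogonal to $W_X$, so

$$\sum_tR_t\,g(X_{1t})=0,\qquad g\in S_{qk}.\tag{6.1}$$

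Let $T\subset[0,1]^{n(d+1)}$ be the set of samples for which the smallest eigenvalue of this quadratic form is multiple. It is a Borel set, because the projections on $W_Y$ and $W_X$ are Borel functions of the sample.

*Step 1. If $z,z'\in T$ differ only in one coordinate $X_{1t}$, then $e_{kn}^*(z)=e_{kn}^*(z')$.*

Let $x$ and $x'$ be the two values of that coordinate. At $z$ there are two solutions with linearly independent vectors in $W_Y$, and every nontrivial linear combination of them is, after rescaling, a solution. One such combination satisfies the single linear condition $\phi_1(x)=\phi_1(x')$. It is feasible at $z'$ and has the same residuals there. Thus $e_{kn}^*(z')\le e_{kn}^*(z)$, and symmetry gives equality.

*Step 2. For Lebesgue almost every $z\in T$, $e_{kn}^*(z)=0$.*

Apply Lebesgue's density theorem on coordinate lines, together with Fubini's theorem. It shows that almost every $z\in T$ can be approached within $T$, for each $t$ and from either side, by moving $X_{1t}$ alone. Fix such a $z$ for which the $X_{1t}$ are distinct points of $(0,1)$, and fix a solution at $z$.

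We claim that if $R_t\ne0$, then $\phi_1$ has a strict local extremum at $x=X_{1t}$. Suppose not. Since $\phi_1$ is piecewise polynomial,

$$R_t\{\phi_1(x')-\phi_1(x)\}\ge0$$

for all $x'$ close to $x$ on at least one side. Move $X_{1t}$ slightly to such a point $x'\ne x$, chosen so that the new sample $z'$ lies in $T$, and keep the functions fixed. Only the $t$th residual can change, and its new value $R_t'$ satisfies $0<R_t'/R_t\le1$.

By Step 1 the sum of squares cannot have decreased. So $R_t'=R_t$, and the same functions are a solution at $z'$. Write (6.1) at both samples with $g$ the identity function, and subtract. The result is $R_t(x'-x)=0$, a contradiction.

This proves the claim. By (6.1) and Lemma 6.1, all the residuals vanish.

*Step 3. The solution is almost surely unique on $\Omega_{1/2}$.*

Restore the constraints $E_n\phi_j=0$. On $\Omega_{1/2}$, a member of $G$ which vanishes at all the observations has norm zero. Its spline components are then constant, by Assumptions 1 and 4. Since $\hat h$ is not constant, $e_{kn}^*>0$. The sample has a density, so by Step 2 it lies outside $T$ almost surely on $\Omega_{1/2}$.

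For such a sample, any two solutions have the same vector in $W_Y$ after a possible change of sign, and hence the same residuals. Their difference vanishes at all the observations, so its components are constant. These constants are zero by the centering constraints. Since $P(\Omega_{1/2})\to1$ by Lemma 5.1(b), the theorem follows. □
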